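\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sm}{softmax}

\title{A sharp threshold between axial and global attention\\ in single location regression with many queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
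\maketitle

\begin{abstract}
Time Series Foundation Models (TSFMs) often replace global attention over an $M\times N$ grid of tokens by axial attention, which mixes tokens only within rows or within columns. \citet{pantea} asked whether this replacement has a statistical cost, and found that a simplified axial predictor is asymptotically Bayes optimal when a single location has to be retrieved. We determine the cost for deep softmax transformers that retrieve many locations at once. In our model, each token in $M^\theta$ of the $M\le N$ channels looks for its own key, which has correlation $\rho$ with its query. One global head is asymptotically Bayes optimal for every $\theta$. We prove that axial transformers of constant depth, with subpolynomial weights and numbers of heads, can match it if and only if $\theta\le\rho^2$. Above this threshold their risk tends to that of the zero predictor. For smooth networks, the largest fraction of variance that can be explained is $M^{-(\sqrt\theta-\rho)^2/(1-\rho^2)+o(1)}$. Three layers attain this rate, two layers do not, and no constant depth improves on it. The lower bound is unconditional and allows residual connections, normalization and feed-forward blocks.
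\end{abstract}

\section{Introduction}

Several foundation models for time series and tables, among them Chronos-2 \citep{chronos} and TabPFN \citep{tabpfn}, hold their input as a grid, for instance of $M$ channels by $N$ time patches. They process it with axial attention \citep{ho}, in which each layer mixes tokens only within rows or only within columns. A row layer and a column layer need $MN(M+N)$ attention scores, against $M^2N^2$ for a global layer. Together they still connect every pair of tokens, so one may hope that nothing is lost.

\citet{pantea} examined this hope in Single Location Regression (SLR), a model due to \citet{marion} in which the response depends on one token at an unknown position. They showed that a row layer followed by a column layer, with softmax replaced by erf, is asymptotically Bayes optimal for a strong signal. They also proved that projected gradient descent, started on an invariant manifold with small inverse temperatures, recovers its parameters. For global softmax attention, Bayes optimality was established by \citet{duranthon}.

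These models contain a single retrieval problem, whose direction is stored in the weights. A global layer does more. It solves one retrieval problem per token, each with a direction read from the input. The comparison of the two mechanisms therefore comes down to the following question: \textit{how many retrieval problems can an axial transformer solve at once?} We answer it at every constant depth.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:model}, we define an SLR model with $M^\theta$ target channels, in which each query has correlation $\rho$ with the key it seeks. We also define a class of predictors that contains standard softmax axial transformers.
\item In Section~\ref{sec:stat}, we give a three-layer predictor that is asymptotically Bayes optimal for $\theta\le\rho^2$. For larger $\theta$, it explains a fraction $M^{-\kappa-o(1)}$ of the variance, where
\begin{equation}\label{eq:kappa}
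\kappa\coloneqq\frac{(\sqrt\theta-\rho)_+^2}{1-\rho^2}.
\end{equation}
We also show that two layers fail even with one target channel.
\item In Section~\ref{sec:lower}, we prove our main result: no axial transformer of constant depth and subpolynomial size crosses the threshold $\theta=\rho^2$, and no smooth one improves the exponent $\kappa$. With the normalization of \citet{marion}, the threshold is at $\sqrt M$ target channels.
\end{itemize}

Earlier separations between efficient and global attention are of two kinds. Some apply to every subquadratic mechanism, but they concern worst-case inputs and rest on conjectures from fine-grained complexity \citep{almanyu,haverbeck}. Others are unconditional and treat specific mechanisms: kernel and sliding-window attention \citep{sanford}, one layer of block-compressed attention \citep{ye}, and top-$k$ attention, for which \citet{ding} obtains average-case bounds from a switching lemma. Axial attention has a full receptive field after two layers, and the grid has no narrow cut on which to base a communication argument. We know of no earlier unconditional separation from global attention that holds at every constant depth.

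Our proofs borrow from two areas. The exponent $\kappa$ is the one that governs hashing methods for near neighbor search, where it is derived from hypercontractivity and related inequalities \citep{dubiner,owz,alrw}. Our predictor implements the random filters of \citet{bdgl} and \citet{alrw} with attention heads. The corresponding lower bounds, like those for one-round similarity joins \citep{beame}, concern restricted schemes such as placing points in buckets. Our task is to show that the same exponent binds a deep network, which can average tokens and choose each route from everything computed so far. For this we adapt an idea of \citet{rossman}, who tracks where the parts of a planted structure first interact in a circuit of low sensitivity. The sensitivity estimate that we need is of the type proved for circuits by \citet{boppana}. Random restrictions and circuit simulations were applied to hard attention by \citet{hahn} and \citet{hao}, and the sensitivity of softmax transformers was studied by \citet{hahnrofin}.

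\section{SLR model with many queries and axial predictors}\label{sec:model}

This section describes the data and the predictors. We write $[m]=\{1,\dots,m\}$ and $|\cdot|$ for the Euclidean norm.

\paragraph{Single location regression with many queries.}
Let $2\le M\le N$, $n=MN$ and $\cP=[M]\times[N]$. Fix $\rho\in(0,1)$ and $\theta\in[0,1]$, and put $R=\lceil M^\theta\rceil$. The \emph{targets} are the positions in $\cT=[R]\times[N]$. Each position $v\in\cP$ carries a key $K_v\sim\mathcal N(0,I_d)$ and a value $V_v\sim\mathcal N(0,1)$. Each target $u$ has a hidden location $\pi(u)$, uniform on $\cP$, and noises $Z_u\sim\mathcal N(0,I_d)$ and $\xi_u\sim\mathcal N(0,\epsilon^2)$. All these variables are independent. The query and the response of $u$ are
\begin{equation}\label{eq:model}\tag{MSLR}
Q_u=\rho K_{\pi(u)}+\sqrt{1-\rho^2}\,Z_u,\qquad Y_u=V_{\pi(u)}+\xi_u .
\end{equation}
We set $Q_u=0$ for $u\notin\cT$. A predictor $T$ observes the tokens $\X=(X_u)_{u\in\cP}$, where $X_u=(Q_u,K_u,V_u)$. Its risk $\mathcal R(T)$ and its \emph{explained variance} $\cE(T)$ are defined by
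\[
\mathcal R(T)\coloneqq\frac1{|\cT|}\sum_{u\in\cT}\E\big[(Y_u-T_u(\X))^2\big]\eqqcolon\epsilon^2+1-\cE(T).
\]
The zero predictor has $\cE=0$, and every predictor has $\cE\le1$. Thus $\cE\to1$ implies asymptotic Bayes optimality. Asymptotic statements refer to the following regime.

\begin{assumption}\label{ass:regime}
The parameters $\rho$ and $\theta$ are fixed, $M\to\infty$, $\log N=M^{o(1)}$ and $d/\log N\to\infty$.
\end{assumption}

\textbf{Remark 1.} Given $Q_u$ and $\pi(u)$, the key at $\pi(u)$ has law $\mathcal N(\ell k^*,\gamma^2I_d)$, with
\[
k^*=Q_u/|Q_u|,\qquad \ell=\rho|Q_u|\approx\rho\sqrt d,\qquad \gamma^2=1-\rho^2,
\]
and the other keys are independent standard Gaussians. Each target therefore faces an SLR problem with its own localization vector, the value being one more coordinate orthogonal to $k^*$. The choice $\ell=\sqrt{d/2}$, $\gamma^2=1/2$ of \citet{marion} corresponds to $\rho^2=1/2$.

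\paragraph{Connection to multivariate forecasting.}
The first $R$ rows are the series to be forecast and the others are covariates. Each target patch resembles one patch at an unknown channel and time, and what followed that patch determines the response. The model is also a noisy form of multi-query associative recall \citep{arora}.

\paragraph{Axial transformers.}
A network has $L\ge1$ layers, each acting either on rows or on columns. We call these sets the \emph{lines} of the layer. The axial layer of \citet{pantea} counts as two layers here.

Let $W\ge1$. The states $x^l_u$ after layer $l$ lie in a convex set $\cS_l\ni0$, contained in the centered ball of radius $W$ of a Euclidean space of any dimension. The initial state $x_u^0\in\cS_0$ is an arbitrary measurable function of $u$ and $X_u$. In layer $l$, position $u$ attends to a fixed nonempty set of positions on its line, which may also include a sink whose state is always $0$. With $w$ ranging over this set and $h\in[H]$,
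\begin{equation}\label{eq:layer}
a^{h}_{uw}=\sm_w\big(s^{l,h}_{uw}(x^{l-1}_u,x^{l-1}_w)\big),\qquad
o^{h}_u=\sum_w a^{h}_{uw}\,x^{l-1}_w,\qquad
x^l_u=\phi^l_u\big(x^{l-1}_u,o^1_u,\dots,o^H_u\big).
\end{equation}
The prediction $T_u$ is the first coordinate of $x_u^L$. The scores $s^{l,h}_{uw}\colon\cS_{l-1}^2\to\mathbb R$ and the token-wise maps $\phi^l_u\colon\cS_{l-1}^{H+1}\to\cS_l$ may depend freely on the positions. Tuples are measured by the sum of the norms of their entries.

We write $T\in\cA(L,H,W)$ if all scores and token-wise maps are $W$-Lipschitz. We write $T\in\cA_2(L,H,W)$, and call $T$ \emph{smooth}, if they are also $C^2$ near their domains, with first and second derivatives of operator norm at most $W$ on these domains. Neither class restricts the width or the arithmetic precision.

\begin{lemma}\label{lem:standard}
Under Assumption~\ref{ass:regime}, let $T$ be an axial transformer of fixed depth $L$. Suppose that it is built from an affine embedding and readout, positional encodings, dot-product softmax heads, residual connections, layer or RMS normalization, and feed-forward blocks with GELU or SiLU activations. Suppose that the following are $M^{o(1)}$: its widths and numbers of heads, the operator norms of its weights, the norms of its biases and positional encodings, and the inverse of the stabilizing constant in its normalizations. Then there is $T'\in\cA_2(L,H,W)$, with $H,W=M^{o(1)}$, such that $\cE(T)\le\cE(T')+n^{-2}$ for large $M$. With ReLU activations, the same holds with $\cA$ in place of $\cA_2$.
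\end{lemma}

The proof is in Appendix~\ref{app:arch}.

\section{Statistical analysis}\label{sec:stat}

We first show what shallow networks can and cannot do.

\subsection{A three-layer predictor}\label{sec:three}

Fix the inverse temperature $\lambda=\log^2n$. Global attention solves \eqref{eq:model} however many targets there are.

\begin{proposition}\label{prop:global}
Under Assumption~\ref{ass:regime}, the single head $T_u=\sum_{v\in\cP}\sm_v(\lambda Q_u^TK_v/d)\,V_v$ satisfies $\cE(T)\to1$.
\end{proposition}

An axial network has to bring a query and its key onto a common line without knowing either position. We use the rows as meeting places. Give row $i$ a positional unit vector $g_i\in\mathbb R^d$, and let $\eta>0$ be small. In a first column layer, position $(i,j)$ collects the query and the key of its column that align best with $g_i$:
\begin{equation}\label{eq:l1}
\tilde Q_{ij}=\sum_{i'}\sm_{i'}(\lambda g_i^TQ_{i'j})\,Q_{i'j},\qquad
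(\tilde K,\tilde V)_{ij}=\sum_{i'}\sm_{i'}(\lambda g_i^TK_{i'j})\,(K,V)_{i'j}.
\end{equation}
A row layer then matches the collected queries with the collected keys:
\begin{equation}\label{eq:l2}
(\hat K,\hat V)_{ij}=\sum_{j'}\sm_{j'}(\lambda\tilde Q_{ij}^T\tilde K_{ij'}/d)\,(\tilde K,\tilde V)_{ij'}.
\end{equation}
In a last column layer, a target $u$ in column $j$ checks the keys that came back. It gives the sink the score $0$, and gives position $(i,j)$ the score
\begin{equation}\label{eq:l3}
\lambda\big(Q_u^T\hat K_{ij}/d-\rho+2\eta\big).
\end{equation}
We run $r$ copies of this scheme in parallel, with vectors $g_{h,i}$ for $h\in[r]$. If $b_{h,i}$ is the weight that $u$ gives to $(i,j)$ in the last layer of copy $h$, the prediction is
\begin{equation}\label{eq:out}
T_u=\frac{\sum_{h,i}b_{h,i}\hat V^h_{ij}}{\eta+\sum_{h,i}b_{h,i}}.
\end{equation}

\begin{proposition}\label{prop:three}
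Under Assumption~\ref{ass:regime}, let $r\in[n]$. After a truncation of the inputs, and for suitable $\eta$ and $(g_{h,i})$, the predictor \eqref{eq:out} belongs to $\cA_2(3,2r,(r\log n)^{O(1)})$ and satisfies
\[
\cE(T)\ge(1-o(1))\Big(1-\exp\big(-rM^{-\kappa-o(1)}\big)\Big).
\]
The $o(1)$ terms do not depend on $r$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:upper}. Here is the intuition for the threshold, with $\tau=\sqrt{2\log M}$. A key competes with $M$ keys in its column, so it reaches row $i$ when $g_i^TK\approx\tau$. Its query then has $g_i^TQ\approx\rho\tau$, up to Gaussian noise of variance $1-\rho^2$. The query competes with only $M^\theta$ queries and needs $g_i^TQ\ge\sqrt\theta\,\tau$. This is typical when $\theta<\rho^2$, and otherwise has probability about $M^{-\kappa}$.

\subsection{Two layers are suboptimal}

One row layer and one column layer suffice when the localization vector is stored in the weights. They do not suffice for \eqref{eq:model}, even when $R=1$.

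\begin{proposition}\label{prop:two}
There is an absolute constant $C$ such that, for all $\theta$, $\rho$ and $d$, every $T\in\cA(2,H,W)$ satisfies $\cE(T)\le(2HW\log n)^C/M$.
\end{proposition}

Since $\kappa<1$, this is polynomially worse than Proposition~\ref{prop:three}. The proof is in Appendix~\ref{app:two}.

\section{Depth does not move the threshold}\label{sec:lower}

A deeper network could try to improve its routes over several rounds, or to carry many tokens at once by averaging them. We now show that neither strategy changes the threshold.

\subsection{A lower bound on the risk at every depth}

The following bound is not asymptotic and holds in every dimension $d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, whenever $\theta>\rho^2$,
\[
\cE(T)\le(2HW\log n)^{CL^2}\times
\begin{cases}
M^{-\kappa}&\text{for every }T\in\cA_2(L,H,W),\\
M^{-\kappa/2}&\text{for every }T\in\cA(L,H,W).
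\end{cases}
\]
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, inserts a fresh query and its matching key into a sample, first separately and then together. The two perturbations simply add up until both reach the same line, and an output that is additive in them cannot retrieve the value. A sensitivity bound shows that a given line feels the query with probability at most about $1/R$, and the key with probability at most about $1/M$. Given the sample, the first event depends only on the query and the second only on the key. Hypercontractivity then bounds the chance of a meeting, however complicated the two events are.

\textbf{Remark 2.} The proof uses only two facts about the geometry: the lines of a layer partition $\cP$ into sets of size at most $N$, and $|\cT|=RN$. Theorem~\ref{thm:lower} therefore holds for any fixed partitions into blocks of at most $N$ positions, possibly different in every layer. Shifted windows, dilated blocks and fixed shuffles of this block size have no better threshold than axial attention.

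\subsection{The sharp threshold}

Call a sequence of networks \emph{small} if $L$ is fixed and $H,W=M^{o(1)}$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:regime}, one global head has risk $\epsilon^2+o(1)$. For axial networks, the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\theta\le\rho^2$, a small smooth network with three layers has risk $\epsilon^2+o(1)$.
\item If $\theta>\rho^2$, every small network has risk at least $\epsilon^2+1-o(1)$.
\item If $\theta>\rho^2$, every small smooth network has $\cE\le M^{-\kappa+o(1)}$, and one with three layers and two heads has $\cE=M^{-\kappa+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:global}. For (i), we have $\kappa=0$. Apply Proposition~\ref{prop:three} with $r=M^{o(1)}$ large enough that the argument of the exponential tends to $-\infty$. For small networks, the prefactor in Theorem~\ref{thm:lower} is $M^{o(1)}$. This gives (ii) and the upper bound in (iii). Proposition~\ref{prop:three} with $r=1$ gives the matching network.
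\end{proof}

\textbf{Remark 3.} In the notation of Remark~1, axial attention matches global attention exactly when the fraction of tokens that ask a query is at most about $M^{-\gamma^2}$. When every token asks one, $\kappa=(1-\rho)/(1+\rho)$, so any fixed amount of noise in the queries separates the two mechanisms. By Lemma~\ref{lem:standard}, the lower bounds on the risk apply to standard transformers, however they are trained.

\section{Conclusion and discussion}

For single location regression with many queries, we have determined when axial attention has the statistical performance of global attention. It does up to $M^{\rho^2}$ target channels. Beyond that point it explains a vanishing fraction of the variance, and for smooth networks we have found the exponent at which this fraction vanishes. The third layer is necessary, and further layers change neither the threshold nor the exponent.

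Some restriction on size is needed, because Proposition~\ref{prop:three} restores Bayes optimality with $M^{\kappa+o(1)}$ heads. Theorem~\ref{thm:lower} shows that $HW\ge M^{\Omega(\kappa/L^2)}$ is necessary at fixed depth, and we leave the gap between these sizes open. If $N$ is polynomial in $M$ and $H,W$ are polylogarithmic, the theorem forces a depth of order at least $\sqrt{\log M/\log\log M}$. It says nothing about logarithmic depth. For networks that are only Lipschitz, the threshold is exact but the exponent is determined within a factor of two.

Our results concern the best risk that an architecture can reach. We do not show that gradient descent finds the three-layer predictor. The lower bound also uses the normalization of softmax, so it does not cover the unnormalized erf layers of \citet{pantea}.

\appendix

\section{Proof of Lemma~\ref{lem:standard} and estimates for one layer}\label{app:arch}

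Throughout the appendices, a quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c>0$.

\subsection{Proof of Lemma~\ref{lem:standard}}

Let $A=M^{o(1)}$ bound all the quantities in the statement. Given $\pi$, each token is a centered Gaussian vector whose covariance has norm at most $2$. By Gaussian concentration, all embedded tokens have norm at most $W_0=O(A(\sqrt A+\log n))$ outside an event $\mathcal B$ of negligible probability. Let $T'$ be $T$ with the embedded tokens projected onto the ball $\cS_0$ of radius $W_0$.

Add a constant coordinate to the states. The value and output maps are then linear, so they commute with the averages in \eqref{eq:layer} and can be absorbed into $\phi$. The readout is absorbed into the last $\phi$. On a ball of radius $W'$, each component of the network, together with its first two derivatives, is bounded by a fixed polynomial in $W'$ and $A$. For ReLU the same holds for the map and its Lipschitz constant. Taking balls for $\cS_1,\dots,\cS_L$ gives $W=M^{o(1)}$, because $L$ is fixed.

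Finally, $T=T'$ outside $\mathcal B$. Hence $\cE(T)-\cE(T')\le\max_u\E[(|V_{\pi(u)}|+W)^2\mathbf 1_{\mathcal B}]$, which is negligible. \qed

\subsection{Estimates for one layer}

Fix a layer and a position $u$ on a line $B$. Let $\Phi_u(x)$ be the new state \eqref{eq:layer}, viewed as a function of the old states $x$. Put $\|x\|_B=\max_{w\in B}|x_w|$ and $\Lambda=60H^2W^5$.

\begin{lemma}\label{lem:layer}
Let $x,x'$ be two configurations of states, and put $\Delta_w=|x_w-x_w'|$. Then
\begin{equation}\label{eq:first}
|\Phi_u(x)-\Phi_u(x')|\le W\Delta_u+3W^3\sum_{h,w}\max\{a^h_{uw}(x),a^h_{uw}(x')\}\,(\Delta_u+\Delta_w)\le\Lambda\|x-x'\|_B .
\end{equation}
For four configurations, put $\alpha=\|x^{10}-x^{00}\|_B$, $\beta=\|x^{01}-x^{00}\|_B$ and $m=\|x^{11}-x^{10}-x^{01}+x^{00}\|_B$. Then
\begin{equation}\label{eq:second}
|\Phi_u(x^{11})-\Phi_u(x^{10})-\Phi_u(x^{01})+\Phi_u(x^{00})|\le
\begin{cases}
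\Lambda\,(m+2\min\{\alpha,\beta\})&\text{in }\cA,\\
\Lambda\,(9Wm+\alpha\beta)&\text{in }\cA_2.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\sm(s)$ and $a'=\sm(s')$. By symmetry, assume that $\sum_we^{s_w}\ge\sum_we^{s'_w}$. Then $a'_w\ge a_we^{s'_w-s_w}$, so $(a_w-a'_w)_+\le a_w|s_w-s'_w|$. Consequently,
\[
\|a-a'\|_1\le2\sum_w\max\{a_w,a'_w\}\,|s_w-s'_w|.
\]
For one head, $|s_w-s'_w|\le W(\Delta_u+\Delta_w)$ and $|o-o'|\le\sum_wa_w\Delta_w+W\|a-a'\|_1$. Since $\phi$ is $W$-Lipschitz, this gives the first inequality in \eqref{eq:first}. The second follows from $\sum_w\max\{a_w,a'_w\}\le2$.

Next, $\|x^{11}-x^{01}\|_B\le\alpha+m$. By \eqref{eq:first}, the left side of \eqref{eq:second} is at most $\Lambda(2\alpha+m)$. By symmetry it is also at most $\Lambda(2\beta+m)$.

Now let the network be smooth. Writing $\bar y=\sum_wa_wy_w$, the first two derivatives of softmax are
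\[
y\mapsto\big(a_w(y_w-\bar y)\big)_w,\qquad
(y,z)\mapsto\big(a_w[(y_w-\bar y)(z_w-\bar z)-\mathrm{Cov}_a(y,z)]\big)_w .
\]
Both have norm at most $2$ from $\ell_\infty$ to $\ell_1$. With respect to $\|\cdot\|_B$, the chain rule gives $\|Do\|\le5W^2$ and $\|D^2o\|\le24W^3$, and hence $\|D\Phi_u\|,\|D^2\Phi_u\|\le\Lambda$. Let $x(t_1,t_2)$ be the bilinear interpolation of the four configurations. It stays in the convex state set. The mixed difference equals
\[
\int_{[0,1]^2}\Big(D\Phi_u[\partial_1\partial_2x]+D^2\Phi_u[\partial_1x,\partial_2x]\Big)\,dt_1\,dt_2,
\]
so its norm is at most $\Lambda\big(m+(\alpha+m)(\beta+m)\big)$. We conclude with $\alpha,\beta\le2W$ and $m\le4W$.
\end{proof}

\section{Proofs for Section~\ref{sec:three}}\label{app:upper}

In this section, implicit constants may depend on $\rho$. Put
\[
\eta=\max\{(\log n/d)^{1/4},(\log M)^{-1/4}\},\qquad\tau=\sqrt{2\log M}.
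\]
Then $\eta\to0$, while $\eta^2d/\log n$, $\eta^2\log M$ and $\lambda\eta/\log n$ all tend to infinity. Let $\cG$ be the event that, for all $u\in\cT$ and $v\in\cP$,
\begin{equation}\label{eq:good}
\big|Q_u^TK_v/d-\rho\mathbf 1_{v=\pi(u)}\big|\le\eta,\qquad
\big||Q_u|^2/d-1\big|\le\eta,\qquad\big||K_v|^2/d-1\big|\le\eta .
\end{equation}
By Bernstein's inequality and a union bound, $\Prob(\cG^c)$ is negligible.

\subsection{Proof of Proposition~\ref{prop:global}}

Write $T_u=\sum_vc_vV_v$. The weights and $\pi$ are independent of the values, so the explained variance at $u$ is $\E[2c_{\pi(u)}-\sum_vc_v^2]\ge2\E[c_{\pi(u)}]-1$. On $\cG$ we have $c_{\pi(u)}\ge1-ne^{-\lambda(\rho-2\eta)}$, which tends to one. \qed

\subsection{Proof of Proposition~\ref{prop:three}}

\paragraph{Membership in the class.}
Keep only the first $\min\{d,\lceil\log^2n\rceil\}$ coordinates of the queries and keys. This gives the same model in a dimension that still satisfies Assumption~\ref{ass:regime}. We call this dimension $d$ and define $\eta$ and $\cG$ accordingly. The embedding projects queries and keys onto the ball of radius $2\sqrt d$, which changes nothing on $\cG$. It replaces each value $V$ by its projection $\bar V$ onto $[-\log n,\log n]$. It also appends the vectors $g_{h,i}$ and a coordinate equal to $1$.

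The scores are bilinear in the states, and the first two token-wise maps append head outputs to the state. The state sets can be taken to be products of balls, with the interval $[0,1]$ for the constant coordinate. The last map is the ratio \eqref{eq:out}, whose denominator is at least $\eta\ge1/\log n$. The network therefore lies in $\cA_2(3,2r,(r\log n)^{O(1)})$.

Take $g_{h,i}=\omega_{h,i}/|\omega_{h,i}|$ with independent $\omega_{h,i}\sim\mathcal N(0,I_d)$. We bound the explained variance on average over these vectors, so some fixed choice does at least as well.

\paragraph{Reduction to the total weight.}
Fix a target $u$ in column $j$. We have $T_u=\sum_vc_v\bar V_v$, where the $c_v\ge0$ do not depend on the values and
\[
\sigma\coloneqq\sum_vc_v=\frac{\sum_{h,i}b_{h,i}}{\eta+\sum_{h,i}b_{h,i}}\le1 .
\]
Since $\bar V$ is centered, $\E[V\bar V]\ge\E[\bar V^2]$ and $\sum_vc_v^2\le\sigma$,
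\[
1-\E\big[(V_{\pi(u)}-T_u)^2\big]\ge\E[\bar V^2]\;\E\big[2c_{\pi(u)}-\sigma\big].
\]
Each pair $(\hat K,\hat V)^h_{ij}$ is a convex combination of the input pairs. Suppose that $\cG$ holds and that this combination gives $\pi(u)$ a weight below $1-4\eta/\rho$. By \eqref{eq:good}, its score \eqref{eq:l3} is then at most $-\lambda\eta$, so $b_{h,i}\le e^{-\lambda\eta}$. Thus $c_{\pi(u)}\ge(1-4\eta/\rho)\sigma$ on $\cG$, up to a negligible error. As $\E[\bar V^2]\to1$, the explained variance at $u$ is at least $(1-o(1))\E[\sigma]$, up to a negligible error.

\paragraph{A meeting implies success.}
Let $v=\pi(u)$. Call $(h,i)$ \emph{aligned} if
\[
g_{h,i}^TK_v\ge(1+2\eta)\tau\qquad\text{and}\qquad g_{h,i}^TQ_u\ge(\sqrt\theta+2\eta)\tau .
\]
Call it \emph{uncontested} if two conditions hold. Every other key in the column of $v$ has $g_{h,i}^TK\le(1+\eta)\tau$, and every other query in the column of $u$ has $g_{h,i}^TQ\le(\sqrt\theta+\eta)\tau$.

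Suppose that $\cG$ holds and that $(h,i)$ is aligned and uncontested. Up to negligible weights, \eqref{eq:l1} copies $Q_u$ and $(K_v,\bar V_v)$ to row $i$. The other keys collected in this row are convex combinations of keys different from $K_v$. The copy of $K_v$ therefore wins in \eqref{eq:l2} at position $(i,j)$, by a margin of at least $\lambda\rho/2$ for large $M$. So $\hat K^h_{ij}$ equals $K_v$ up to a negligible error, and its score \eqref{eq:l3} is nonnegative. The sink of copy $h$ then has weight at most $1/2$, which gives $\sigma\ge1-2\eta$.

\paragraph{The probability of a meeting.}
Condition on $v$ and on a pair $(Q_u,K_v)$ that satisfies \eqref{eq:good}. The vector $(\omega_{h,i}^TK_v,\omega_{h,i}^TQ_u)/\sqrt d$ is Gaussian, with variances $1+O(\eta)$ and covariance $\rho+O(\eta)$. Let $y=\max\{\sqrt\theta,\rho\}$, and consider the unit square with lower left corner $((1+5\eta)\tau,(y+5\eta)\tau)$. On this square the density is at least
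\[
\exp\Big(-\frac{\tau^2}2\Big(\frac{1-2\rho y+y^2}{1-\rho^2}+O(\eta)\Big)\Big)=M^{-1-\kappa-O(\eta)} .
\]
If the vector falls in the square and $|\omega_{h,i}|\le(1+\eta)\sqrt d$, then $(h,i)$ is aligned. The condition on the norm fails with negligible probability. By independence, one of the $rM$ pairs is aligned with probability at least $1-\exp(-rM^{-\kappa-O(\eta)})$.

Now condition also on all the $g_{h,i}$, and take the first aligned pair. The other keys are still standard Gaussians. So is the query of any other target $u'$, given that $\pi(u')\ne v$. A union bound shows that the pair is contested with probability at most
\[
M\cdot M^{-(1+\eta)^2}+R\cdot M^{-(\sqrt\theta+\eta)^2}+R/n=o(1).
\]
Combining the last three steps proves the proposition. The negligible errors are absorbed because the main term is at least $M^{-2}$ for large $M$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

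In this section, $C$ denotes an absolute constant whose value may change. Fix $T\in\cA(L,H,W)$. We state two intermediate results, prove them in turn, and then conclude.

The input is generated by a vector $\zeta=(\zeta_i)_{i\in\cJ}$ of at most $2n$ independent \emph{latent variables}. There is one variable $(K_v,V_v)$ for each $v\in\cP$, and one variable $(\pi(u),Z_u)$ for each $u\in\cT$. Let $\zeta^{(i)}$ be $\zeta$ with $\zeta_i$ replaced by an independent copy. Define the total influence
\[
\cI(\zeta)=\max_{0\le l\le L,\ w\in\cP}\ \sum_{i\in\cJ}\E\Big[\big|x^l_w(\zeta)-x^l_w(\zeta^{(i)})\big|\ \Big|\ \zeta\Big].
\]

\begin{proposition}\label{prop:influence}
There is $G$ with $1\le G\le(2HW\log n)^{CL^2}$ such that $\E[\cI]\le G$ and $\Prob(\cI>G)\le2n^{-9}$.
\end{proposition}

We next describe the insertion of a matching pair. Independently of $\zeta$ and of each other, draw $u$ uniform on $\cT$, $v$ uniform on $\cP$, and standard Gaussians $K',Z'\in\mathbb R^d$ and $V'\in\mathbb R$. Put $Q'=\rho K'+\sqrt{1-\rho^2}Z'$, and consider four inputs.
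\begin{itemize}[leftmargin=*]
\item $\X^{00}$ is generated by $\zeta$.
\item $\X^{01}$ is generated by $\zeta$ with $(K_v,V_v)$ replaced by $(K',V')$. Queries that point to $v$ change accordingly.
\item $\X^{10}$ and $\X^{11}$ are obtained from $\X^{00}$ and $\X^{01}$, respectively, by overwriting $Q_u$ with $Q'$.
\end{itemize}
We use three properties of this construction.
\begin{enumerate}[label=(\alph*)]
\item $\X^{10}$ is a function of $(\zeta,u,Q')$, and $\X^{01}$ is a function of $(\zeta,v,K',V')$.
\item The latent vector of $\X^{01}$ has the law of $\zeta$ and is independent of $(u,v,Z')$. Replacing its entry $(\pi(u),Z_u)$ by the independent copy $(v,Z')$ generates $\X^{11}$.
\item Consequently, $\X^{11}$ is a sample from \eqref{eq:model} that is independent of $u$, and in which $V_{\pi(u)}=V'$.
\end{enumerate}

At a given level $l$, let $x^{00},x^{01},x^{10},x^{11}$ be the states produced by the four inputs. For $B\subseteq\cP$, put
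\[
\alpha_B=\|x^{10}-x^{00}\|_B,\qquad\alpha'_B=\|x^{11}-x^{01}\|_B,\qquad\beta_B=\|x^{01}-x^{00}\|_B,
\]
and let $m_l=\|x^{11}-x^{10}-x^{01}+x^{00}\|_{\cP}$. The input $\X^{10}$ contains a query with no matching key. It is not a sample from the model, so Proposition~\ref{prop:influence} does not control $\alpha_B$ directly. However, $\alpha_B\le\alpha_B'+m_l$, and $\alpha_B$ is a function of $(\zeta,u,Q')$. Denoting the conditional expectation given $(\zeta,u,Q')$ by a bar, we obtain
\begin{equation}\label{eq:bar}
\alpha_B\le\bar\alpha'_B+\bar m_l .
\end{equation}

\begin{proposition}\label{prop:meeting}
Let $\theta>\rho^2$. At every level, and for every partition of $\cP$ into sets $B$ of size at most $N$,
\[
\sum_B\E[\bar\alpha'_B\,\beta_B]\le D\coloneqq12W^2G^2M^{-\kappa}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:influence}}

Inequality \eqref{eq:first} involves the attention weights both before and after a change. Each change could draw attention to a different position, so it cannot be summed over all changes directly. We control this effect by sampling from the attention weights and applying random restrictions.

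Fix two realizations $\zeta^0,\zeta^1$ of the latent vector. For $z\in\{0,1\}^\cJ$, run the network on the latent vector $(\zeta_i^{z_i})_{i\in\cJ}$, so that all states become functions of $z$. Each $x_w^0$ is computed by a decision tree of depth at most $3$, where leaves may carry arbitrary labels. The tree reads the bit of $(K_w,V_w)$ and, if $w$ is a target, the bit of $(\pi(w),Z_w)$ and then that of $(K_{\pi(w)},V_{\pi(w)})$.

Let $z^i$ be $z$ with bit $i$ flipped, and let $z^\circ=z$. A \emph{restriction of density $p$} is a pair $(F,z)$, where $z$ is uniform and, independently, $F$ contains each $i\in\cJ$ independently with probability $p$. The bits in $F$ stay free and the others are fixed as in $z$. Successive restrictions multiply their densities.

\paragraph{Step 1. Hard attention under restrictions.}
Consider a \emph{selection network} with $L$ layers on the same initial states. In each layer, each position $w$ makes $H'$ selections among at most $n+1$ candidates. Each selection picks the candidate $w'$ that maximizes some function of $(w',x_w,x_{w'})$, with ties broken in a fixed order. The new state of $w$ is any function of its old state and of the selected states.

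Let $t\ge\max\{3,\log_2(n+1)\}$ be an integer, and put $p=(3600H't^4)^{-L}$. We claim the following about a restriction of density $p$.
\begin{equation}\label{eq:claim}
\parbox{0.85\textwidth}{Except with probability $4LH'n^22^{-t}$, every state and every selected index is computed by a decision tree of depth at most $t$ in the free bits.}
\end{equation}
Suppose that the states entering a layer have such trees. We apply three restrictions.
\begin{enumerate}[leftmargin=*]
\item The event that a given candidate wins a given selection is a conjunction of comparisons, each depending on three states. It is thus a CNF of width at most $3t$. By Lemma~\ref{lem:switch}, after a restriction of density $1/(30t)$ it has depth at most $t$, except with probability $2^{-t}$.
\item Each binary digit of a selected index is a disjunction of these events, and hence a DNF of width at most $t$. After a restriction of density $1/(10t)$ it has depth at most $t$, except with probability $2^{-t}$.
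\item One tree of depth at most $t+H'(t^2+t)\le3H't^2$ now computes the old state of $w$, its selected indices and the selected states. By Lemma~\ref{lem:tree}, after a restriction of density $1/(12H't^2)$ this tree has depth at most $t$, except with probability $2^{-t}$.
\end{enumerate}
A layer involves at most $4H'n^2$ failure events, and depths do not increase under later restrictions. This proves \eqref{eq:claim}.

\paragraph{Step 2. Sampling the softmax.}
For a large absolute constant $C_1$, set
\[
t=\lceil C_1L\log(nHW)\rceil,\qquad\delta=\frac1{2LHW^2\Lambda^L},\qquad k=\lceil8W^2t/\delta^2\rceil,\qquad H'=Hk .
\]
We have $k\le(2HW)^{CL}t$ with $C$ independent of $C_1$. So we can fix $C_1$ such that $4LH'n^22^{-t}\le n^{-12}$.

Define a \emph{sampled network}, with states $\tilde x$ and $\tilde x^0=x^0$, as follows. Each head makes $k$ selections. Each selection maximizes $s(\tilde x_w,\tilde x_{w'})+\Gamma_{w'}$ over the positions $w'$ to which $w$ attends, using its own independent standard Gumbel variables $\Gamma_{w'}$. The head outputs the average of the $k$ selected states, and the maps $\phi$ are unchanged. The same Gumbel variables are used for every $z$. For fixed $\Gamma$, this is a selection network.

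Let $\tilde a$ be the softmax weights computed from $\tilde x$. Given $z$ and the Gumbel variables of the earlier layers, the $k$ selections of a head are independent with law $\tilde a$, by the Gumbel-max identity. Fix $z$. By Lemma~\ref{lem:pinelis}, all head outputs are within $\delta$ of their conditional means, except with probability $2LHne^{-t}\le n^{-12}$.

On this event, \eqref{eq:first} gives $\|\tilde x^l-x^l\|_\cP\le\Lambda\|\tilde x^{l-1}-x^{l-1}\|_\cP+HW\delta$. Hence $\|\tilde x^l-x^l\|_\cP\le1/(2W)$ for all $l$, and the scores of the two networks differ by at most $1$. So for each fixed $z$,
\begin{equation}\label{eq:compare}
\Prob_\Gamma\big(\text{all attention weights satisfy }a(z)\le e^2\tilde a(z)\big)\ge1-n^{-12}.
\end{equation}

\paragraph{Step 3. The attention mass under single flips.}
Take a restriction $(F,z)$ of density $p$, and put $F^\circ=F\cup\{\circ\}$. Fix a layer, a position and a head, and let $\omega(z)$ be the first of its $k$ selected indices. The weight $\tilde a_{w'}(z^i)$ is the conditional probability that $\omega(z^i)=w'$, given the earlier Gumbel variables. Therefore
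\[
\E_\Gamma\sum_{w'}\max_{i\in F^\circ}\tilde a_{w'}(z^i)\le\E_\Gamma\sum_{w'}\max_{i\in F^\circ}\mathbf 1_{\omega(z^i)=w'}=\E_\Gamma\,\#\{\omega(z^i):i\in F^\circ\}.
\]
If $\omega$ has depth at most $t$ in the free bits, the last set has at most $t+1$ elements. It always has at most $n+1$.

By \eqref{eq:claim} and Markov's inequality, there is a set of restrictions of probability at least $1-n^{-10}$ on which the $\Gamma$-probability that some tree is too deep is at most $1/(n+1)$. On this set, apply \eqref{eq:compare} at the at most $2n+1$ points $z^i$. For all layers, positions and heads, we obtain
\begin{equation}\label{eq:envelope}
\sum_{w'}\max_{i\in F^\circ}a_{w'}(z^i)\le e^2(t+2)+(n+1)(2n+1)n^{-12}\le15t .
\end{equation}
This statement concerns only the original network.

\paragraph{Step 4. Summing over flips.}
Put $S_l=\max_w\sum_{i\in F}|x_w^l(z)-x_w^l(z^i)|$. The trees of depth $3$ give $S_0\le6W$. Summing \eqref{eq:first} over $i\in F$ and using \eqref{eq:envelope} gives $S_l\le91HW^3t\,S_{l-1}$. So with probability at least $1-n^{-10}$,
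\[
\max_lS_l\le S\coloneqq6W(91HW^3t)^L .
\]

Let $\Sigma(z)=\max_{l,w}\sum_{i\in\cJ}|x_w^l(z)-x_w^l(z^i)|$. Fix $z$ with $\Sigma(z)>4S/p$, together with a maximizing pair $(l,w)$. The corresponding sum over $F$ has mean $\mu>4S\ge24W$ and variance at most $2W\mu$. By Chebyshev's inequality, it exceeds $\mu/2>S$ with probability at least $1/2$. It follows that
\[
\Prob_z\big(\Sigma(z)>4S/p\big)\le2n^{-10}.
\]

Finally, let $\zeta^0$ and $\zeta^1$ be independent random latent vectors. Then $\zeta=(\zeta_i^{z_i})_i$ and $(\zeta_i^{1-z_i})_i$ are independent latent vectors, so $\cI(\zeta)\le\E[\Sigma\mid\zeta]$. Since $\Sigma\le4Wn$,
\[
\cI(\zeta)\le4S/p+4Wn\,\Prob(\Sigma>4S/p\mid\zeta).
\]
The conditional probability has mean at most $2n^{-10}$, and so exceeds $1/n$ with probability at most $2n^{-9}$. Both claims follow with $G=4S/p+4W$. As $t,k\le(2HW\log n)^{CL}$, we have $G\le(2HW\log n)^{CL^2}$. \qed

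\subsection{Proof of Proposition~\ref{prop:meeting}}

Bound each maximum over $B$ by a sum. The passage from $\X^{00}$ to $\X^{01}$ resamples one of $n$ latent variables, chosen uniformly. By (b), the passage from $\X^{01}$ to $\X^{11}$ resamples one of $RN$ latent variables, chosen uniformly. Hence
\begin{equation}\label{eq:means}
\E[\beta_B\mid\zeta]\le\frac{|B|\,\cI(\zeta)}{MN},\qquad\E[\bar\alpha_B']=\E[\alpha'_B]\le\frac{|B|\,G}{RN}.
\end{equation}

Let $s=(1-\rho\sqrt\theta)/(\sqrt\theta-\rho)>0$, $q_1=1+\rho s$ and $q_2=1+\rho/s$. Then $(q_1-1)(q_2-1)=\rho^2$, and
\begin{equation}\label{eq:exponents}
\frac\theta{q_1}+\frac1{q_2}=\frac{\theta-\rho\sqrt\theta}{1-\rho^2}+\frac{1-\rho\sqrt\theta}{1-\rho^2}=1+\kappa .
\end{equation}
In particular, $1/q_1+1/q_2\ge1$.

Condition on $\zeta$. Then $\bar\alpha'_B$ is a function of $(u,Q')$ and, by (a), $\beta_B$ is a function of $(v,V',K')$. The three groups $u$, $(v,V')$ and $(Q',K')$ are independent. Let $f(Q')$ be the average of $\bar\alpha_B'$ over $u$, and let $g(K')$ be the average of $\beta_B$ over $(v,V')$. Both functions take values in $[0,2W]$. Lemma~\ref{lem:hyper} gives
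\[
\E[\bar\alpha'_B\beta_B\mid\zeta]=\E[f(Q')g(K')\mid\zeta]\le\|f\|_{q_1}\|g\|_{q_2}\le4W^2\,\E[\bar\alpha'_B\mid\zeta]^{1/q_1}\,\E[\beta_B\mid\zeta]^{1/q_2}.
\]
On the event $\cI\le G$, use \eqref{eq:means} for the last factor, and then Jensen's inequality and \eqref{eq:means} for the preceding one. On the complement, use $\bar\alpha'_B\beta_B\le4W^2$. This yields
\[
\E[\bar\alpha'_B\beta_B]\le4W^2\Big(G^2\Big(\frac{|B|}N\Big)^{1/q_1+1/q_2}R^{-1/q_1}M^{-1/q_2}+2n^{-9}\Big)\le4W^2\Big(G^2\,\frac{|B|}N\,M^{-1-\kappa}+2n^{-9}\Big),
\]
where we used $|B|\le N$, $R\ge M^\theta$ and \eqref{eq:exponents}. There are at most $n$ sets, their sizes add up to $MN$, and $n^{-8}\le M^{-\kappa}$. Summing over $B$ proves the claim. \qed

\subsection{End of the proof}

At level $0$, the mixed difference vanishes at every position other than $u$. It also vanishes at $u$ unless $v\in\{u,\pi(u)\}$, where $\pi$ is taken from $\zeta$. Hence $\E[m_0]\le8W/n$.

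Let $B$ range over the lines of layer $l+1$, and evaluate $\alpha_B,\alpha_B',\beta_B$ at level $l$. By \eqref{eq:bar},
\[
\max_B\alpha_B\beta_B\le\sum_B\bar\alpha'_B\beta_B+2W\bar m_l,\qquad
\max_B\min\{\alpha_B,\beta_B\}\le\Big(\sum_B\bar\alpha'_B\beta_B\Big)^{1/2}+\bar m_l .
\]
Take expectations and use $\E[\bar m_l]=\E[m_l]$. Then \eqref{eq:second} and Proposition~\ref{prop:meeting} give
\[
\E[m_{l+1}]\le
\begin{cases}
\Lambda\,(11W\,\E[m_l]+D)&\text{in }\cA_2,\\
\Lambda\,(3\,\E[m_l]+2\sqrt D)&\text{in }\cA .
\end{cases}
\]
By induction, $\E[m_L]$ is at most $(2HW\log n)^{CL^2}$ times $M^{-\kappa}$ in the first case, and times $M^{-\kappa/2}$ in the second.

Let $T^{10}$ and $T^{11}$ be the predictions at $u$ on the inputs $\X^{10}$ and $\X^{11}$. By (a), $T^{10}$ is independent of the centered variable $V'$. Using (c),
\begin{equation}\label{eq:corr}
\cE(T)=1-\E\big[(V'-T^{11})^2\big]\le2\,\E[V'T^{11}]=2\,\E\big[V'(T^{11}-T^{10})\big].
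\end{equation}
At level $L$ we have $|T^{11}-T^{10}|\le m_L+|x_u^{01}-x_u^{00}|$. The last term has mean at most $G/n$, because $u$ is independent of $(\zeta,v,K',V')$. For any random variable $U$ with $|U|\le2W$, splitting according to whether $|V'|\le\sqrt{2\log n}$ gives
\begin{equation}\label{eq:trunc}
\E|V'U|\le\sqrt{2\log n}\;\E|U|+2W/n .
\end{equation}
Apply this to $U=T^{11}-T^{10}$. Since $1/n\le M^{-\kappa}$, Theorem~\ref{thm:lower} follows. \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

Neither Proposition~\ref{prop:influence} nor the construction of the four inputs requires $\theta>\rho^2$. Mark with a check the objects obtained when $V'$ is replaced by $-V'$. By \eqref{eq:corr} and symmetry, $\cE(T)\le\E[V'(T^{11}-\check T^{11})]$.

Let $B_1$ be the line of $v$ in the first layer, and $B_2$ the line of $u$ in the second. The inputs $\X^{11}$ and $\check\X^{11}$ differ only at $v$, so their states at level $1$ differ only on $B_1$. With probability at least $1-1/M$ we have $u\notin B_1$. In that case the states on $B_1$ coincide with those produced by $\X^{01}$ and $\check\X^{01}$. By \eqref{eq:first}, with states taken at level $1$,
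\[
|T^{11}-\check T^{11}|\le\Lambda\sum_{w\in B_2}\big(|x_w^{01}-x_w^{00}|+|\check x_w^{01}-x_w^{00}|\big).
\]
The right side has mean at most $2\Lambda NG/n=2\Lambda G/M$. Thus $\E|T^{11}-\check T^{11}|\le2(\Lambda G+W)/M$, and \eqref{eq:trunc} completes the proof. \qed

\section{Technical lemmas}

We collect the standard results used above.

\begin{lemma}[Switching lemma; \citealp{hastad}; \citealp{odonnell}, Chapter~4]\label{lem:switch}
Let $f$ be a CNF or DNF of width at most $w$, and let $p\le1/5$. After a restriction of density $p$, the decision tree depth of $f$ is at least $t$ with probability at most $(5pw)^t$.
\end{lemma}

\begin{lemma}\label{lem:tree}
Consider a decision tree of depth at most $w$ with arbitrary leaf labels. After a restriction of density $p$, its depth is at least $t$ with probability at most $(2pw)^t$.
\end{lemma}

\begin{proof}
We may assume that no bit is read twice along a path. Suppose that the restricted tree has depth at least $t$. The free bits of $z$ are uniform, so with conditional probability at least $2^{-t}$ the path of $z$ reads $t$ free bits. On the other hand, $F$ is independent of $z$. The path of $z$ therefore reads $t$ free bits with probability at most $\binom wtp^t\le(pw)^t$.
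\end{proof}

\begin{lemma}[Gaussian hypercontractivity; \citealp{nelson}; \citealp{odonnell}, Chapter~11]\label{lem:hyper}
Let $K,Z$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $Q=\rho K+\sqrt{1-\rho^2}Z$ with $\rho\in(0,1)$. If $q_1,q_2>1$ satisfy $(q_1-1)(q_2-1)=\rho^2$, then for all measurable $f,g\ge0$,
\[
\E[f(Q)g(K)]\le\E[f(Q)^{q_1}]^{1/q_1}\,\E[g(K)^{q_2}]^{1/q_2}.
\]
\end{lemma}

\begin{lemma}[\citealp{pinelis}, Theorem~3.5]\label{lem:pinelis}
Let $y_1,\dots,y_k$ be independent and identically distributed vectors of norm at most $W$ in a Euclidean space. Then for every $\delta>0$,
\[
\Prob\Big(\Big|\frac1k\sum_{j=1}^ky_j-\E[y_1]\Big|>\delta\Big)\le2\exp\Big(-\frac{k\delta^2}{8W^2}\Big).
\]
\end{lemma}

\end{document}
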